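# When Is Fair Regression Linear? Rigidity of Linear Models under Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian features, the optimal predictor under demographic parity is linear within each group, even when the groups have different covariance matrices. Tierny, Charpentier and Hu (2025) use this fact to read direct and indirect biases from model coefficients. We determine how far it extends. Under Carleman's moment condition, the optimal fair predictor is linear for a non-null set of regression vectors if and only if the groups are rescaled translates of one another or are elliptical with a common generator. Thus any non-proportional difference in covariance forces elliptical symmetry. For generic features, we also characterize when linear scores can be made exactly fair using arbitrary group-specific coefficients, and we give the best such predictor in closed form. Finally, we prove a dimension-free stability theorem with the optimal rate for every regular tail profile. It shows that Carleman's condition is the exact threshold for the classification.

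## 1 Introduction

Linear scores are attractive in credit, insurance and medicine because their coefficients can be inspected. A fairness correction keeps this advantage only if the corrected score is still linear. Under *Demographic Parity* (DP), the optimal correction transports each group's scores to a common distribution, and nothing in that construction preserves linearity.

Tierny, Charpentier and Hu (2025) show that linearity survives for Gaussian features with group-dependent means and covariances. They obtain a closed-form fair predictor and split unfairness into four terms. One of them, the *indirect structural bias*, measures the effect of unequal covariances. They also report good results on non-Gaussian data.

This raises the question of which feature distributions admit such a theory. A natural guess is that the groups only need to agree after standardization. We show that this guess is false, and give the classification.

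### 1.1 Main Contributions

- **Optimal linear models.** Under Carleman's condition, the optimal fair predictor is linear for exactly two families of feature laws. Outside them, both the closed form and the four-term decomposition fail for almost every regression vector (Theorem 3).
- **Exactly fair linear models.** For generic features, a non-null set of linear scores can be made fair by group-specific coefficients if and only if the groups are affine images of one another. The best correction is explicit and generally changes the direction of the coefficient vector (Theorem 5 and Corollary 6).
- **Approximate fairness.** We find the sharp rate at which approximate validity of the closed form forces approximate ellipticity. The upper bound is independent of the dimension and of the number of groups (Theorem 7). The rate becomes nearly linear for groups that agree after feature-wise standardization (Theorem 8).

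The proofs are given in the appendices.

### 1.2 Related Work

Chzhen et al. (2020) and Le Gouic, Loubes and Rigollet (2020) identify the optimal fair predictor through a Wasserstein barycenter. Feng et al. (2026) extend the quantile representation to other losses. Linear solutions are derived in Gaussian models by Chzhen and Schreuder (2022), Fukuchi and Sakuma (2023), and Tierny, Charpentier and Hu (2025). These works give sufficient conditions for linearity.

| | Features | Group covariances | Necessary conditions |
|---|---|---|---|
| Chzhen and Schreuder | Gaussian | equal | |
| Fukuchi and Sakuma | Gaussian | equal, isotropic | |
| Tierny, Charpentier and Hu | Gaussian | arbitrary | |
| This paper | densities satisfying Carleman's condition | arbitrary | ✓ |

It is classical that a finite-variance law is elliptical when all its standardized projections agree; see Eaton (1981), and Chamberlain (1983) for the related portfolio problem. That hypothesis compares different directions within one law. Ours compares different laws along the same direction. The main step is to show that the second comparison forces the first.

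Cuesta-Albertos, Fraiman and Ransford (2007) use moment polynomials to prove a Cramér–Wold theorem from a non-null set of directions. We borrow this device, but our projections are known only up to a direction-dependent scale. Theorem 5 is related to tomography with unknown angles, where Basu and Bresler (2000) obtain generic planar uniqueness from moments.

The stability proof uses Bang's (1953) propagation argument. Its converse uses the cutoff functions of Hörmander (1983, §1.3–1.4), in the spirit of the Fourier counterexamples of Bélisle, Massé and Ransford (1997). To our knowledge, the classifications and the stability theorem below are new.

### 1.3 Outline of the Paper

Section 2 fixes the setting. Section 3 identifies the term missing from the Gaussian analysis. Section 4 states the two classifications, and Section 5 treats approximate fairness.

## 2 Problem Formulation

Let $X\in\mathbb R^d$ and $S\in[M]$, where $d,M\ge2$ and $p_s=\mathbb P(S=s)>0$. The response is
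$$Y=f_\beta(X,S)+\zeta,\qquad f_\beta(x,s)=\langle x,\beta\rangle+\gamma s+\beta_0,$$
with $\mathbb E[\zeta\mid X,S]=0$ and $\mathbb E\zeta^2<\infty$. We write $X^{(s)}$ for a vector with the law of $X$ given $S=s$.

**Assumption 1.** Each $X^{(s)}$ has a density, a mean $\mu^{(s)}$ and a positive definite covariance matrix $\Sigma^{(s)}$.

For $\beta\ne0$, define the score's standard deviation and the *standardized score* by
$$\sigma_s(\beta)=\sqrt{\beta^\top\Sigma^{(s)}\beta},\qquad Z_s(\beta)=\frac{\langle X^{(s)}-\mu^{(s)},\beta\rangle}{\sigma_s(\beta)}.$$

### 2.1 Measuring Risk and Unfairness

The excess risk of $f$ is $\mathbb E(f-f_\beta)^2$. A predictor is *fair* if $f(X,S)$ is independent of $S$. If $\nu_{f|s}$ is its law in group $s$, its unfairness is
$$\mathcal U(f)=\min_\nu\sum_sp_s\mathcal W_2^2(\nu_{f|s},\nu).$$
Wasserstein distances between random variables always refer to their laws.

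We denote by $f_{DP}$ the fair predictor of least excess risk (Appendix A). A predictor is *group-wise linear* if it equals $\langle x,b_s\rangle+c_s$ almost surely in each group $s$.

### 2.2 Families of Feature Laws

We call the groups:

- **affinely equivalent** if $X^{(s)}-\mu^{(s)}\overset d=A_s(X^{(1)}-\mu^{(1)})$ for invertible matrices $A_s$;
- **homothetic** if this holds with $A_s=a_sI$ and $a_s>0$;
- **co-elliptical** if $X^{(s)}\overset d=\mu^{(s)}+(\Sigma^{(s)})^{1/2}W$ for one rotation-invariant vector $W$.

Several results use Carleman's condition on a single group:
$$\sum_{k\ge1}\big(\mathbb E|X^{(1)}|^{2k}\big)^{-1/(2k)}=\infty.\tag{C}$$
It holds for bounded, sub-Gaussian, sub-exponential and log-concave features.

## 3 Limitations of the Gaussian Closed Form

Put $\bar\mu=\mathbb Ef_\beta(X,S)$ and $\bar\sigma=\sum_sp_s\sigma_s(\beta)$. The predictor of Tierny, Charpentier and Hu is
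$$f_{\rm lin}(x,s)=\bar\mu+\bar\sigma\,\frac{\langle x-\mu^{(s)},\beta\rangle}{\sigma_s(\beta)}.$$
Their decomposition consists of the first-moment disparity $\mathrm{FMD}=\mathrm{Var}(\mathbb E[f_\beta\mid S])$, which has three components, and the structural term $\mathrm{SMD}=\mathrm{Var}(\sigma_S(\beta))$.

In general there is a fifth term. It comes from the standard location, scale and shape decomposition of $\mathcal W_2$ (see Irpino and Verde 2015).

**Proposition 2 (Shape Bias).** *For $\beta\neq0$, let $\Delta_{st}(\beta)=\mathcal W_2(Z_s(\beta),Z_t(\beta))$. Then*
$$\mathcal U(f_\beta)=\mathrm{FMD}+\mathrm{SMD}+\underbrace{\sum_{s<t}p_sp_t\,\sigma_s(\beta)\sigma_t(\beta)\,\Delta_{st}(\beta)^2}_{\text{Shape}},$$
$$\mathcal U(f_{\rm lin})=\bar\sigma^2\sum_{s<t}p_sp_t\,\Delta_{st}(\beta)^2.$$
*Moreover, the following are equivalent:*

1. *$Z_1(\beta),\dots,Z_M(\beta)$ have the same law;*
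2. *$\mathcal U(f_\beta)=\mathrm{FMD}+\mathrm{SMD}$;*
3. *$f_{\rm lin}$ is fair;*
4. *$f_{DP}$ is group-wise linear.*

*When they hold, $f_{DP}=f_{\rm lin}$.*

Let $\mathcal B$ be the set of $\beta\ne0$ satisfying these conditions.

**Standardization Is Not Enough.** Let $E_1,E_2$ be independent standard exponential variables. Take $X^{(1)}=(E_1,E_2)$ and $X^{(2)}=(2E_1,E_2)$, so that the groups agree after standardizing each feature. For $\beta=(1,-1)$, the score has skewness $0$ in the first group and $14/5^{3/2}\approx1.25$ in the second. No shift or rescaling equalizes these scores.

## 4 A Classification of Fair Linear Models

### 4.1 When the Optimal Fair Predictor Is Linear

**Theorem 3 (Rigidity).** *Under (C), the following are equivalent:*

1. *$\mathcal B$ has positive Lebesgue measure;*
2. *$\mathcal B=\mathbb R^d\setminus\{0\}$;*
3. *the groups are homothetic or co-elliptical.*

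*Without (C), suppose that the covariances are not all proportional. If $X^{(1)}$ has a finite moment of integer order $k$ and $\beta\mapsto\mathbb EZ_1(\beta)^k$ is not constant, then $\mathcal B$ is a null set.*

In particular, when covariances are not proportional, one skewed feature in one group invalidates the closed form for almost every $\beta$. This holds whatever the laws of the other groups.

For $\varepsilon<1$, the same classification applies to the relaxed optimum $\sqrt\varepsilon f_\beta+(1-\sqrt\varepsilon)f_{DP}$ of Chzhen and Schreuder (2022), since it is group-wise linear exactly when $f_{DP}$ is.

### 4.2 When Linear Scores Can Be Made Exactly Fair

One may give up optimality and allow unrelated slopes in different groups. Call $b\in\mathbb R^d$ *repairable* if some fair group-wise linear predictor has slope $b$ in group 1.

**Definition 4 (Generic Features).** Let $P_{s,k}(b)=\mathbb E\langle X^{(s)}-\mu^{(s)},b\rangle^k$. Group 1 is *generic* if the real algebra generated by $(P_{1,k})_{k\ge2}$ contains every homogeneous polynomial of sufficiently large degree.

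This property holds whenever a certain nonzero polynomial in finitely many moments does not vanish (Lemma 11).

**Theorem 5 (Exact Linear Repair).** *Suppose that group 1 is generic and satisfies (C). The repairable slopes have positive Lebesgue measure if and only if the groups are affinely equivalent. In that case every slope is repairable.*

Some genericity is needed. If group 1 is Gaussian, every slope is repairable as soon as each other group has one Gaussian coordinate.

**Corollary 6 (Best Fair Linear Predictor).** *Suppose that the equivalent conditions of Theorem 5 hold, and set $\bar v=\sum_sp_sA_s^\top\beta$. The best fair group-wise linear predictor is*
$$g(x,s)=\bar\mu+\big\langle A_s^{-1}(x-\mu^{(s)}),\bar v\big\rangle .$$
*Its excess risk is*
$$\mathrm{FMD}+\sum_sp_s\,(A_s^\top\beta-\bar v)^\top\Sigma^{(1)}(A_s^\top\beta-\bar v).$$
*Unless the groups are homothetic, this strictly exceeds the excess risk of $f_{DP}$ for almost every $\beta$.*

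### 4.3 Interpreting the Classification

**Perspective 1: Lengths and Directions.** In the norm induced by $\Sigma^{(1)}$, the vector $A_s^\top\beta$ has length $\sigma_s(\beta)$. The Gaussian correction only equalizes these lengths, because all directions give the same standardized law. For generic features, different directions give different laws. A fair linear model must then equalize the vectors themselves.

**Perspective 2: Two Cramér–Wold Theorems.** Under (C), Theorem 3 says that standardized projections determine a law up to translation and dilation, with elliptical laws as the only exception. Theorem 5 says that the unlabeled collection of projections determines a generic law up to an affine map.

## 5 Stability under Approximate Fairness

We now ask what follows if the closed form is only nearly fair. Define the *shape gap* and the *structural ratio* by
$$\Delta=\sup_{\beta\ne0}\max_{s,t}\Delta_{st}(\beta),\qquad \vartheta=\max_{s,t}\sup_{\beta,\beta'\ne0}\frac{\sigma_s(\beta)/\sigma_t(\beta)}{\sigma_s(\beta')/\sigma_t(\beta')}.$$
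By Proposition 2, $\Delta^2$ is the worst value of $\mathcal U(f_{\rm lin})/\bar\sigma^2$, up to factors depending on $(p_s)$. The ratio $\vartheta$ equals one exactly when the covariances are proportional.

With $W_s=(\Sigma^{(s)})^{-1/2}(X^{(s)}-\mu^{(s)})$, the distance to co-ellipticity is
$$\mathcal E=\inf_{W\text{ rotation-invariant}}\ \max_s\ \sup_{|v|=1}\mathcal W_1\big(\langle W_s,v\rangle,\langle W,v\rangle\big).$$

### 5.1 The General Case: A Sharp Rate

A *tail profile* is a nondecreasing sequence $m_k\ge1$ such that $m_{2k}\le\omega m_k$ for some constant $\omega$. The groups *have profile $m$* if $\|Z_s(\beta)\|_{L^k}\le m_k$ for all $s,\beta,k$. Set
$$\Lambda(x)=\sum_{1\le k\le x}\frac1{m_k},\qquad 0\le x\le\infty .$$

**Theorem 7 (Optimal Stability).** *Fix a tail profile $m$ and $\vartheta_0>1$. Let $0\le\delta\le1/e$.*

*(a) If the groups have profile $m$, with $\vartheta\ge\vartheta_0$ and $\Delta\le\delta$, then*
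$$\mathcal E\le\frac{C}{\Lambda(\log(1/\delta))},$$
*where $C$ depends only on $\omega$ and $\vartheta_0$.*

*(b) For every $d,M\ge2$, there are groups with profile $C'm$, with $\vartheta\ge\vartheta_0$ and $\Delta\le\delta$, such that*
$$\mathcal E\ge\frac{c}{\Lambda(\log(1/\delta))}.$$
*The constants $c,C'>0$ depend only on $d$, $m$ and $\vartheta_0$.*

Multiplying a profile by a constant only rescales $\Lambda$, so the two rates match.

| Tails | Order of $m_k$ | Worst-case order of $\mathcal E$ as $\delta\to0$ |
|---|---|---|
| Bounded | $1$ | $1/\log(1/\delta)$ |
| Sub-Gaussian | $\sqrt k$ | $1/\sqrt{\log(1/\delta)}$ |
| Sub-exponential | $k$ | $1/\log\log(1/\delta)$ |
| Stretched exponential | $k^a$, $a>1$ | $1$ |

Now take $\delta=0$. Whenever $\sum_k1/m_k<\infty$, part (b) gives groups that are neither homothetic nor co-elliptical, although $f_{DP}$ is linear for every $\beta$. Carleman's condition is therefore the exact threshold among tail profiles.

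### 5.2 The Standardized Case: A Nearly Linear Rate

Suppose that
$$X^{(s)}\overset d=\mu^{(s)}+D_sV,\tag{1}$$
where each $D_s$ is positive diagonal and $V$ is centered with unit coordinate variances. Let $\kappa$ be the condition number of $\mathrm{Cov}(V)$. Let $\lambda$ be the largest condition number among the matrices $D_sD_t^{-1}$.

**Theorem 8 (Standardized Features).** *Assume (1) and $\lambda>1$. If $\Delta\le\delta$ with $0<\delta\le1/e$, then*
$$\mathcal E\le\delta\left(20+\frac{16\log(\sqrt\kappa/\delta)}{\log\lambda}\right).$$

Only second moments are needed here. For fixed $\kappa$ and $\lambda$, the shape gap is thus at least of the order of $\mathcal E$, up to a logarithm.

**Corollary 9 (Independent Features).** *Suppose that the features are independent within each group and the covariances are not all proportional. Then $f_{DP}$ is group-wise linear for every $\beta$ if and only if every group is Gaussian.*

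## Conclusion

For light-tailed features with non-proportional covariances, the Gaussian theory of fair linear regression extends exactly to co-elliptical groups. Elsewhere, almost every model carries a shape bias that rescaling cannot remove. For generic features, exact linear repair requires affinely equivalent groups and follows a different closed form.

The stability results concern the worst regression vector. In high dimension, most projections can be nearly Gaussian (Diaconis and Freedman 1984), so the shape bias of a particular model may be nonzero yet small. This is consistent with the experiments of Tierny, Charpentier and Hu. A quantitative version of Theorem 5 remains open.

## Appendix A. Notation and Background

A *form* is a real homogeneous polynomial. We write $\operatorname{osc}F=\sup F-\inf F$ and $\hat g(t)=\int e^{i\langle t,x\rangle}g(x)\,dx$. We use the following known results.

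**Optimal fair prediction** (Chzhen et al. 2020; Le Gouic, Loubes and Rigollet 2020). Suppose that the laws $\nu_{f_\beta|s}$ have densities and finite variances. Let $F_s$ and $Q_s$ be their distribution and quantile functions. Then
$$f_{DP}(x,s)=\Big(\sum_tp_tQ_t\Big)\circ F_s\big(f_\beta(x,s)\big).$$
This minimizer is almost surely unique, because the barycenter and the optimal quadratic couplings on the line are unique.

**Classical facts.**

- *Carleman.* A real variable with $\sum_k(\mathbb EZ^{2k})^{-1/(2k)}=\infty$ is determined in law by its moments. Under (C), this applies to every affine function of $X^{(1)}$.
- *Cramér–Wold.* A law on $\mathbb R^d$ is determined by its linear projections.
- *Analytic zero sets.* A real-analytic function on a connected open set vanishes identically if its zero set has positive measure.
- *Bernstein.* If $h\in L^1(\mathbb R)$ is entire of exponential type $a$, then $\|h'\|_1\le a\|h\|_1$.
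- *Maxwell.* A rotation-invariant vector with at least two coordinates, all independent, is Gaussian.

**An averaging bound.** We will also use
$$\mathcal E\le\sup_{s,t,\beta,\beta'}\mathcal W_1\big(Z_s(\beta),Z_t(\beta')\big).\tag{2}$$
To prove it, take $W=OW_1$ with $O$ an independent Haar orthogonal matrix. Every unit projection of $W$ is a mixture of the laws of the $Z_1(\beta')$. Every unit projection of $W_s$ is some $Z_s(\beta)$. Convexity of $\mathcal W_1$ gives (2).

## Appendix B. Proof of Proposition 2

Let $q_s$ be the quantile function of $Z_s(\beta)$, and let $u_s=\mathbb E[f_\beta\mid S=s]$. Then $Q_s=u_s+\sigma_sq_s$, where $q_s$ has mean zero and norm one in $L^2(0,1)$. Hence
$$\|Q_s-Q_t\|^2=(u_s-u_t)^2+(\sigma_s-\sigma_t)^2+\sigma_s\sigma_t\|q_s-q_t\|^2 .$$
The barycenter has quantile function $\sum_sp_sQ_s$, so $\mathcal U(f_\beta)=\sum_{s<t}p_sp_t\|Q_s-Q_t\|^2$. This proves the first identity. The second follows by replacing $Q_s$ with $\bar\mu+\bar\sigma q_s$. Conditions 1–3 are therefore equivalent.

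If all $q_s$ agree, the formula of Appendix A gives $f_{DP}=f_{\rm lin}$, which is condition 4.

Conversely, assume condition 4. In group $s$, we have $h_s(\langle X^{(s)},\beta\rangle)=\langle X^{(s)},b_s\rangle+c_s$ almost surely, with $h_s$ nondecreasing. If $b_s$ and $\beta$ were linearly independent, the two projections would have a planar density and could not lie on a graph. Thus $b_s=a_s\beta$. Monotonicity gives $a_s\ge0$, and $a_s\ne0$ because the barycenter is not a point mass. Standardizing $f_{DP}$ in group $s$ therefore gives $Z_s(\beta)$, and fairness yields condition 1. ∎

## Appendix C. Proof of Theorem 3

The following lemma turns agreement between groups into agreement between directions.

**Lemma 10.** *Let $P_1,P_2$ be forms of degree $k\ge1$ on $\mathbb R^d$. Let $\sigma_1,\sigma_2$ be Euclidean norms such that*
$$\frac{\max(\sigma_2/\sigma_1)}{\min(\sigma_2/\sigma_1)}\ge\vartheta_0>1.$$
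*Put $F=P_1/\sigma_1^k$ and $G=P_2/\sigma_2^k$. If $|F-G|\le\eta$ on $\mathbb R^d\setminus\{0\}$, then*
$$\operatorname{osc}F\le72\,(3/r_0)^{2k}\eta,\qquad r_0=\frac{\sqrt{\vartheta_0}-1}{\sqrt{\vartheta_0}+1}.$$

*Proof.* Call a two-dimensional subspace *good* if the maximum of $\sigma_2/\sigma_1$ on it is $\ell\ge\sqrt{\vartheta_0}$ times its minimum.

**Step 1: Even Degree on a Good Plane.** Choose coordinates in which $\sigma_1^2=x^2+y^2$ and $\sigma_2^2$ is proportional to $x^2+\ell^2y^2$. On the unit circle, put $z=x+iy$ and $r=(\ell-1)/(\ell+1)\ge r_0$. Then $\sigma_2^2$ is proportional to $(1-rz^2)(1-rz^{-2})$. For even $k$, it follows that
$$F=\sum_{|j|\le k}a_jz^j,\qquad G=\frac{\Pi(z)}{(1-rz^2)^{k/2}(z^2-r)^{k/2}}$$
for a polynomial $\Pi$. In particular, $G$ is holomorphic on $|z|<\sqrt r$.

The function
$$\left(z^2\,\frac{z^2-r}{1-rz^2}\right)^{k/2}(F-G)$$
is holomorphic near the closed unit disk. Its modulus is at most $\eta$ on the circle, hence also inside. On $|z|=\sqrt r/2$, the expression in parentheses has modulus at least $3r^2/20\ge r^2/9$. Thus $|F-G|\le(3/r)^k\eta$ on this smaller circle.

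Since $G$ is holomorphic inside that circle, for $j\ge1$ we obtain
$$|a_{-j}|=\left|\frac1{2\pi i}\oint(F-G)z^{j-1}dz\right|\le2^{-j}(3/r)^k\eta .$$
As $F$ is real on the unit circle, $|a_j|=|a_{-j}|$. Its oscillation on the plane is therefore at most $4(3/r)^k\eta$.

**Step 2: Odd Degree on a Good Plane.** Let $H=\max|F|$ on the plane. Then $|F^2-G^2|\le\eta(2H+\eta)$. Since $F$ is odd, it vanishes somewhere on the circle. Step 1, applied in degree $2k$, gives
$$H^2\le b\eta(2H+\eta),\qquad b=4(3/r)^{2k}\ge1.$$
Hence $H\le3b\eta$. For either parity, the oscillation on a good plane is at most $24(3/r_0)^{2k}\eta$.

**Step 3: Connecting Directions.** Let $e_+$ and $e_-$ maximize and minimize $\sigma_2/\sigma_1$. They span a good plane. Every nonzero vector spans a good plane with at least one of them. Any two vectors are thus connected through at most three good planes. ∎

*Proof of Theorem 3.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. Assume that $\mathcal B$ has positive measure.

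The set $\mathcal B$ contains a basis, so every group has finite moments to the same order as group 1. For each such order $k$, the functions
$$F_{s,k}(\beta)=\mathbb EZ_s(\beta)^k=P_{s,k}(\beta)/\sigma_s(\beta)^k$$
are real-analytic on the connected set $\mathbb R^d\setminus\{0\}$. They agree across groups on $\mathcal B$, hence everywhere.

Suppose first that the covariances are not all proportional. Lemma 10 with $\eta=0$ shows that each $F_{s,k}$ is constant. This proves the last assertion of the theorem. Under (C), all the $Z_s(\beta)$ then have one common law. The vectors $W_s$ consequently share a radial characteristic function, so the groups are co-elliptical.

Suppose instead that $\Sigma^{(s)}=a_s^2\Sigma^{(1)}$ for all $s$. Under (C), $Z_s(\beta)\overset d=Z_1(\beta)$ for every $\beta$. Cramér–Wold gives $X^{(s)}-\mu^{(s)}\overset d=a_s(X^{(1)}-\mu^{(1)})$. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

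**Lemma 11.** *There are an integer $K_d$ and a nonzero polynomial in the central moments of orders $2,\dots,K_d$ whose non-vanishing implies genericity.*

*Proof.* Consider arbitrary forms $P_2,\dots,P_K$ with $\deg P_k=k$. Suppose that their products span all forms of degrees $N$ and $N+1$. They then generate all forms of large degree. This spanning property is a full-rank condition on two matrices whose entries are polynomial in the coefficients. It therefore suffices to exhibit one choice of forms that satisfies it.

Choose the monomials $b_i^{n_i}$, $b_i^{n_i+1}$ and $b_i^{n_{ij}}b_j$ for $i\ne j$, with pairwise distinct degrees at least two. Set the other $P_k$ to zero. These monomials generate every $b_i^n$ with $n\ge n_0$, for some $n_0$.

Given a monomial of large degree, let $b_i$ have the largest exponent. Produce each other exponent that is at least $n_0$ by a pure power. Produce the smaller ones using copies of $b_i^{n_{ij}}b_j$. This consumes a bounded power of $b_i$, so the remaining exponent of $b_i$ is at least $n_0$. ∎

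The attainable moment vectors have nonempty interior, since distinct monomials are linearly independent on a ball. The exceptional ones form a null set.

*Proof of Theorem 5.* If the groups are affinely equivalent, take $A_1=I$. The predictor $\langle A_s^{-1}(x-\mu^{(s)}),b\rangle$ is then fair for every $b$.

Conversely, suppose that the repairable slopes have positive measure, and fix $s$. For each repairable $b$, choose $b'$ such that
$$\langle X^{(s)}-\mu^{(s)},b'\rangle\overset d=\langle X^{(1)}-\mu^{(1)},b\rangle.$$

**Step 1: A Map between Moment Algebras.** Let $L\subseteq\mathbb R^d$ be the subspace of directions in which $X^{(s)}$ has moments of all orders. Every chosen $b'$ lies in $L$. Let $\mathcal A_s$ be the algebra generated by the forms $P_{s,k}$ on $L$, and let $\mathcal A_1$ be the algebra of Definition 4.

We have $P_{s,k}(b')=P_{1,k}(b)$ for all $k$. Any polynomial relation among the $P_{s,k}$ thus holds among the $P_{1,k}$ on a non-null set, hence identically. Therefore $P_{s,k}\mapsto P_{1,k}$ defines a surjective graded homomorphism $\pi:\mathcal A_s\to\mathcal A_1$.

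**Step 2: The Map Is Injective.** By genericity, the fraction field of $\mathcal A_1$ is $\mathbb R(b_1,\dots,b_d)$. Choose algebraically independent $y_1,\dots,y_d\in\mathcal A_1$ and preimages $x_1,\dots,x_d\in\mathcal A_s$. The preimages are algebraically independent polynomials on $L$. Hence $L=\mathbb R^d$, and they form a transcendence basis.

Any nonzero $u\in\mathcal A_s$ then satisfies a relation $\sum_jc_j(x)u^j=0$ with $c_0\ne0$. If $\pi(u)=0$, applying $\pi$ gives $c_0(y)=0$, a contradiction.

**Step 3: The Inverse Is a Linear Substitution.** Extend $h=\pi^{-1}$ to fraction fields, and put $\psi_i=h(b_i)$. For large $N$, the function $\psi_i^N=h(b_i^N)$ is a form of degree $N$. By unique factorization, the rational function $\psi_i$ is a linear form.

Write $\psi(b)=A_s^\top b$. Then $P_{s,k}(b)=P_{1,k}(A_s^\top b)$ for all $k$. Carleman's theorem and Cramér–Wold give
$$X^{(s)}-\mu^{(s)}\overset d=A_s(X^{(1)}-\mu^{(1)}).$$
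The matrix $A_s$ is invertible because $\Sigma^{(s)}$ is. ∎

*Proof of Corollary 6.* Suppose that the projections of $X^{(1)}-\mu^{(1)}$ on $v$ and $v'$ have the same law. By genericity, all forms of large degree agree at $v$ and $v'$. Taking large odd powers of the coordinates gives $v=v'$.

The fair group-wise linear predictors are therefore exactly the functions $c+\langle A_s^{-1}(x-\mu^{(s)}),v\rangle$. With $u_s=\mathbb E[f_\beta\mid S=s]$, their excess risk is
$$\sum_sp_s(u_s-c)^2+\sum_sp_s(A_s^\top\beta-v)^\top\Sigma^{(1)}(A_s^\top\beta-v).$$
It is minimized at $c=\bar\mu$ and $v=\bar v$.

The moment algebra of an elliptical law is generated by one quadratic form, so a generic law is not elliptical. The last assertion follows from Theorem 3 and the uniqueness of $f_{DP}$. ∎

## Appendix E. Proof of Theorem 7(a)

Constants depend only on $\omega$ and $\vartheta_0$. We assume $\delta>0$, since the case $\delta=0$ follows by taking a limit. Let $Z=Z_s(\beta)$ and $Z'=Z_t(\beta')$ be any two standardized scores. By (2), it suffices to bound $\mathcal W_1(Z,Z')$.

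**Step 1: Comparing Moments.** For a common direction $b$ and any groups $i,j$, an optimal coupling and Cauchy–Schwarz give
$$|\mathbb EZ_i(b)^k-\mathbb EZ_j(b)^k|\le2k\,\delta\,m_{2k}^{k-1}\le\delta(2\omega m_k)^k.$$
Apply Lemma 10 to a pair of groups attaining $\vartheta$. The triangle inequality then gives a constant $A\ge1$ such that
$$|\mathbb EZ^k-\mathbb EZ'^k|\le\delta(Am_k)^k\qquad(k\ge1).\tag{3}$$

**Step 2: Comparing Characteristic Functions.** Put $a=\log_2\omega$. For $j\le k$, we have $m_k\le\omega(k/j)^am_j$. Multiplying over $j$ and using $k^k/k!\le e^k$ yields
$$m_k^k\le H_k:=C_0^k\prod_{j\le k}m_j,\qquad C_0=\omega e^a,\quad H_0=1.$$
Let $h(u)=\mathbb Ee^{iuZ}-\mathbb Ee^{iuZ'}$. Then $|h^{(k)}|\le2H_k$ everywhere.

Following Bang, say that $u$ has *level $n$* if $|h^{(k)}(u)|\le2e^{k-n}H_k$ for all $k\ge0$. This inequality is automatic for $k\ge n$. By (3), the origin has level
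$$K=\left\lfloor\frac{\log(1/\delta)}{1+\log A}\right\rfloor .$$

Suppose that $u$ has level $n\ge1$ and $|v|\le1/(eC_0m_n)$. For $k<n$, Taylor's formula with remainder involving $h^{(n)}$ gives
$$|h^{(k)}(u+v)|\le\sum_{j=0}^{n-k}2e^{k+j-n}H_{k+j}\frac{|v|^j}{j!}\le2e^{k-n}H_k\exp(eC_0m_n|v|)\le2e^{k-n+1}H_k .$$
Thus $u+v$ has level $n-1$. Iterating, for any integer $N\le K$,
$$|h(u)|\le2e^{-N}\quad\text{whenever}\quad|u|\le\frac{\Lambda(K)-\Lambda(N)}{eC_0}.\tag{4}$$

**Step 3: Smoothing.** Write $\Lambda_*=\Lambda(K)$. Since $1/m_k$ is nonincreasing and at most one,
$$\Lambda(\log(1/\delta))\le C(1+\Lambda_*).$$
As $\mathcal W_1(Z,Z')\le2$, we may assume that $\Lambda_*$ exceeds a large constant.

Take $N=\lceil4\log\Lambda_*\rceil$. Then $\Lambda(N)\le N\le\Lambda_*/2\le K$. Hence (4) applies for $|u|\le T:=\Lambda_*/(2eC_0)$, and $T\ge1$.

Let $\xi$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function is supported in $[-1,1]$. By Fourier inversion, the densities $g$ and $\tilde g$ of $Z+\xi/T$ and $Z'+\xi/T$ differ by at most $Te^{-N}$. Splitting the next integral at $|x|=T$ and using second moments, we get
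$$\mathcal W_1(Z,Z')\le\frac CT+\int|x|\,|g-\tilde g|\,dx\le\frac{C}T+T^3e^{-N}\le\frac{C}{\Lambda_*}.\qquad∎$$

## Appendix F. Proof of Theorem 7(b)

Constants may now depend on $d$, $m$ and $\vartheta_0$, but not on $\delta$. We construct two groups and let all further groups copy the second.

For $\delta>0$, let $K=\lceil4\log(1/\delta)\rceil+K_0$, where $K_0\ge d+3$ is a large constant. For $\delta=0$, let $K=\infty$. In the latter case we may assume $\Lambda(\infty)<\infty$, since otherwise bounded co-elliptical groups suffice.

Write $\Lambda_*=\Lambda(K)$. Monotonicity of $m$ gives
$$\Lambda_*\le C\Lambda(\log(1/\delta)),\qquad k/\Lambda_*\le m_k\quad(1\le k\le K).\tag{5}$$

Set $L=2\vartheta_0$, $\Gamma_1=I$ and $\Gamma_2=\mathrm{diag}(L^2,1,\dots,1)$. Define
$$\Phi(t)=\frac{|\Gamma_2^{1/2}t|}{|t|}\,t .$$
We will build two laws whose Fourier transforms are nearly related by $\Phi$. This map preserves rays, so their projections will nearly agree up to scale.

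**Step 1: A Perturbation Away from Frequency Zero.** Let $\xi_1,\xi_2,\dots$ be independent vectors with a fixed smooth radial density supported in the unit ball. Define
$$\chi_0(t)=\mathbb P\Big(\Big|t-\sum_{j\le K}\xi_j/m_j\Big|\le\Lambda_*\Big),\qquad \chi(t)=\chi_0(t)\prod_{i=1}^d\Big(\frac{\sin t_i}{t_i}\Big)^2 .$$
The function $\chi$ is smooth and even. It is supported in $|t|\le2\Lambda_*$, and $\chi(0)=1$.

Let $|\alpha|\le k\le K$. Placing each derivative on a different convolution factor gives $\|\partial^\alpha\chi_0\|_\infty\le(Cm_k)^{|\alpha|}$. Bernstein's inequality and the Leibniz rule then give
$$\|\partial^\alpha\chi\|_1\le C(Cm_k)^{|\alpha|}.\tag{6}$$

Define $g_1,g_2$ through
$$\hat g_1(t)=i\big[\chi(t-3\Lambda_*e_1)-\chi(t+3\Lambda_*e_1)\big],\qquad\hat g_2=\hat g_1\circ\Phi .$$
Both transforms are smooth, compactly supported, odd and purely imaginary. They vanish for $|t|<\Lambda_*/L$. Hence $g_1,g_2$ are real odd Schwartz functions whose moments all vanish.

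**Step 2: A Common Decay Bound.** The map $\Phi$ is homogeneous of degree one and real-analytic away from zero. So there is $a>0$ with the following property. For $|t|\ge\Lambda_*/L$, the map $z\mapsto\Phi(t+ze_i)$ extends holomorphically to $|z|\le a\Lambda_*$, and there $|\Phi(t+ze_i)-\Phi(t)|\le C|z|$.

By Cauchy's estimate, the coefficient of $z^k$ in $(\Phi(t+ze_i)-\Phi(t))^\alpha$ has modulus at most $C^{|\alpha|}(a\Lambda_*)^{|\alpha|-k}$. The chain rule therefore gives
$$|\partial_i^k\hat g_2(t)|\le\sum_{|\alpha|\le k}\frac{k!}{\alpha!}\,\big|\partial^\alpha\hat g_1(\Phi(t))\big|\,C^{|\alpha|}(a\Lambda_*)^{|\alpha|-k}.$$

The map $\Phi$ is a bijection of $\mathbb R^d\setminus\{0\}$ with Jacobian $(|\Gamma_2^{1/2}t|/|t|)^d\ge1$. Integrate the last bound, using $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$ and $k!/j!\le k^{k-j}$. By (5) and (6),
$$\|\partial_i^k\hat g_2\|_1\le C\sum_{j\le k}(Cm_k)^j\Big(\frac k{a\Lambda_*}\Big)^{k-j}\le C(Cm_k)^k\qquad(k\le K).$$
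Fourier inversion now yields, for $s=1,2$,
$$|g_s(x)|\le Cw(x),\qquad w(x)=\min\Big\{1,\ \inf_{1\le k\le K}\big(C_1m_k/|x|\big)^k\Big\}.$$

**Step 3: Constructing the Densities.** Put $R=eC_1m_K$, with $R=\infty$ when $K=\infty$. The profile grows at most polynomially. For finite $K$, it follows that
$$\int_{|x|>R}(1+|x|^2)w(x)\,dx\le CR^{d+2}e^{-K}\le Ce^{-K/2}.\tag{7}$$
For $K=\infty$, this integral and all error terms below are zero.

Let $\rho_1$ be the probability density proportional to $w\,\mathbf 1_{\{|x|\le R\}}$. Its normalizing constant is bounded above and below. Moreover,
$$\int|x|^k\rho_1(x)\,dx\le(Cm_k)^k\qquad(k\ge1).\tag{8}$$
Indeed, if $k+d+1\le K$, use that exponent in $w$. The integral is then at most $C(C_1m_{k+d+1})^{k+d}\le(Cm_k)^k$. Otherwise, $R\le Cm_k$.

Set $\rho_2(x)=L^{-1}\rho_1(\Gamma_2^{-1/2}x)$. Since $\rho_1$ is radially nonincreasing, $\rho_2\ge\rho_1/L$. For a small constant $\eta>0$, the functions
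$$\varphi_s=\rho_s+\eta\,g_s\mathbf 1_{\{|x|\le R\}}$$
therefore lie between $0$ and $2\rho_s$. They integrate to one because $g_s$ is odd. Let $X^{(s)}$ have density $\varphi_s$.

By oddness, its second-moment matrix is $\tau\Gamma_s$, where $\tau=\int x_1^2\rho_1$ is bounded above and below. Its mean is $O(e^{-K/2})$, by (7) and the vanishing moments of $g_s$. For $K_0$ large, Assumption 1 holds and $\vartheta\ge L/2=\vartheta_0$. By (8), the groups have profile $C'm$.

**Step 4: The Shape Gap Is Small.** Since $\rho_1$ is radial, $\hat\rho_2=\hat\rho_1\circ\Phi$. Thus the signed densities $\rho_s+\eta g_s$ have the same image under their respective maps
$$x\mapsto\frac{\langle x,\beta\rangle}{\sqrt{\tau\beta^\top\Gamma_s\beta}}.$$
Let $\nu_s$ be the image of $\varphi_s$ under this map. Keeping the common mass of $\nu_1$ and $\nu_2$ fixed and using (7), we obtain
$$\mathcal W_2^2(\nu_1,\nu_2)\le2\int z^2\,d|\nu_1-\nu_2|\le Ce^{-K/2}.$$
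Exact centering and standardization move each $\nu_s$ by $O(e^{-K/2})$ in $\mathcal W_2$, uniformly in $\beta$. Hence $\Delta\le Ce^{-K/4}\le\delta$ for $K_0$ large.

**Step 5: The First Group Is Not Elliptical.** We have $\hat g_1(3\Lambda_*e_1)=i$. For finite $K$, we also have $\Lambda_*\le K$. Using (7) and the bound on the mean,
$$\mathbb E\sin\big(3\Lambda_*\langle X^{(1)}-\mu^{(1)},e_1\rangle\big)=\eta+O\big((1+\Lambda_*)e^{-K/2}\big)\ge\eta/2 .$$
As a function of $Z_1(e_1)$, this test function is odd and $C\Lambda_*$-Lipschitz. Its expectation vanishes under any projection of a rotation-invariant vector. Therefore $\mathcal E\ge c/\Lambda_*$, and (5) concludes the proof. ∎

## Appendix G. Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* For $v\ne0$, let $G(v)$ be the law of $\langle V,v\rangle$ divided by its standard deviation. It is unchanged by positive scaling of $v$. Coupling through $V$ gives
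$$\mathcal W_2(G(v),G(v'))\le2\sqrt\kappa\,\frac{|v-v'|}{|v|}.\tag{9}$$
The law of $Z_s(\beta)$ is $G(D_s\beta)$.

Choose $s,t$ attaining $\lambda$. Let $T$ be the multiple of $D_sD_t^{-1}$ whose extreme diagonal entries are $\lambda^{1/2}$ and $\lambda^{-1/2}$, attained on coordinate vectors $e_+$ and $e_-$. By assumption,
$$\mathcal W_2(G(Tv),G(v))\le\delta\qquad(v\ne0).$$
Let $E_+$ be spanned by the coordinates on which $T\ge1$, and let $E_-$ be its orthogonal complement. Put $\eta=\delta/\sqrt\kappa$ and $n=\lceil4\log(1/\eta)/\log\lambda\rceil$, so that $\lambda^{n/2}\ge\eta^{-2}$.

**Step 1: Moving into $E_+$.** Start from a unit vector $v$. Add $\pm\eta e_+$ so that its $e_+$-coordinate has modulus at least $\eta$, and apply $T^n$. This coordinate now has modulus at least $1/\eta$, while the component in $E_-$ has norm at most one. Delete that component. By (9), these operations move $G$ by at most $(n+4)\delta$ in total.

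**Step 2: Moving to $e_-$.** Normalize the resulting vector, add $\eta e_-$ and apply $T^{-n}$. The $e_-$-coordinate is now at least $1/\eta$, and the component in $E_+$ has norm at most one. Deleting that component leaves a positive multiple of $e_-$. The cost is again at most $(n+4)\delta$.

Every $G(v)$ is thus within $2(n+4)\delta$ of $G(e_-)$. By (2), $\mathcal E\le4(n+4)\delta$, which gives the stated bound. ∎

*Proof of Corollary 9.* Gaussian groups are co-elliptical, which proves one direction.

Conversely, suppose that $\Delta=0$. Taking $\beta$ along the coordinate axes shows that each standardized feature has the same law in every group. By independence, (1) holds with a vector $V$ that has independent coordinates. Non-proportionality gives $\lambda>1$.

Letting $\delta\downarrow0$ in the preceding proof shows that all the laws $G(v)$ coincide. Since $\mathrm{Cov}(V)=I$, the vector $V$ is rotation-invariant. By Maxwell's theorem it is Gaussian. ∎
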